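# SHARP DEGREE AND WEIGHT THRESHOLDS FOR THE NORMALIZED SMOOTHNESS SCORE OF I.I.D. LABELS ON GRAPHS

Claude

*Autonomous unpublished manuscript*

The smoothness of labels on a graph can be judged by comparing their normalized Laplacian score with that of i.i.d. labels. Xu proved central limit theorems for this score on sparse graphs under further degree conditions. We determine how large the degrees and edge weights can be. For each fixed bounded, nondegenerate label distribution, we find an explicit critical size $n_*(d,\kappa)$. The central limit theorem holds uniformly over $n$-node graphs with at most $d$ neighbors per node, $3\le d<n$, and weight ratio at most $\kappa$, if and only if $n/n_*\to\infty$. For binary labels with unequal probabilities, the worst Kolmogorov error has exact order $\min\{1,\sqrt{n_*/n}\}$. On unweighted graphs with $0/1$ or $\pm1$ labels, the critical degree is $n$, $n^{3/4}$, $n^{2/3}$ or $n^{1/2}$, depending on the coding and the class proportion. For $\pm1$ labels and fixed $d$, the critical weight ratio is $n^{(1/2+o(1))\log_{d-1}n}$.

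*AMS subject classifications:* 60F05, 05C35, 05C50.
*Keywords and phrases:* normalized Laplacian, smoothness measure, central limit theorem, extremal graph.

## 1. Introduction.

Semi-supervised methods such as that of Zhou et al. [2004] penalize the quadratic form $\tilde\Omega(Y)$ of the normalized graph Laplacian. Xu [2010] proposed to check this penalty against data by standardizing it with its mean and variance under resampled labels. To read the resulting $z$-score as a $p$-value, one needs a normal approximation.

Xu obtains one for graphs with $O(n)$ edges in two situations. In the first, one node has degree $O(n^\epsilon)$, $\epsilon<1$, and the other degrees are bounded. In the second, the degrees satisfy moment conditions, which for a power law require an exponent above 5. Xu notes that weights of bounded ratio can also be allowed. Similarity graphs, however, often have growing degrees, and Gaussian weights can span many orders of magnitude.

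We find the exact range of maximal degrees and weight ratios that guarantees normality, for i.i.d. labels from any fixed bounded, nondegenerate distribution. Table 1 shows the answer for binary labels on unweighted graphs. With weights and unbalanced $\pm1$ labels, the boundary has infinitely many polynomial regimes. For a fixed degree bound it becomes quasi-polynomial.

**Table 1.** *Critical maximal degree for unweighted graphs, with $p=\mathbb P(Y_i=1)\in(0,1)$. Normality is guaranteed exactly when the degree bound is of smaller order than the entry.*

| Coding | $p<1/2$ | $p=1/2$ | $p>1/2$ |
|---|---|---|---|
| $\{-1,1\}$ | $n^{2/3}$ | $n$ | $n^{2/3}$ |
| $\{0,1\}$ | $n$ | $n^{1/2}$ | $n^{3/4}$ |

Normal approximation for a given quadratic form is well developed; see de Jong [1987], Götze and Tikhomirov [2002], Shao and Zhang [2019] and Privault and Serafin [2020]. Bhattacharya et al. [2022] characterize normality for forms given by adjacency matrices, and Ait Braham et al. [2026] treat Moran's $I$ and assortativity with Gaussian labels. To turn such results into degree conditions for $\tilde\Omega$, one must know how small its variance can be.

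This is an extremal problem about the normalized adjacency matrix. The closest results we know concern the sum of its entries, which is twice the Randić index (Bollobás and Erdős [1998]; O and Shi [2018]). For unbalanced $\pm1$ labels on unweighted graphs, the bound of O and Shi gives a variance of order at least $n/d$, and hence normality for $d=o(n^{1/2})$. Our main contribution is to solve the variance problem up to constants, uniformly in the degree bound and the weight ratio.

Section 2 fixes notation. Section 3 gives an example and defines the critical size. Section 4 proves the variance bounds, constructs graphs attaining them, and deduces the main result, Theorem 4.7.

## 2. Background.

For an integer $d\ge3$ and a real $\kappa\ge1$, let $\mathcal G(n,d,\kappa)$ be the class of undirected graphs on $n$ nodes, without loops or isolated nodes, in which each node has at most $d$ neighbors and all nonzero weights $w_{ij}$ lie in $[1,\kappa]$. Node $i$ has degree $d_i=\sum_jw_{ij}\le\kappa d$ and has $\nu_i\le\min\{d,d_i\}$ neighbors. Put

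$$s_i=\sqrt{d_i},\qquad A_{ij}=\frac{w_{ij}}{s_is_j},\qquad r_i=\sum_jA_{ij},\qquad v_i=\sum_jA_{ij}^2 .$$

The normalized smoothness score is $\tilde\Omega(Y)=Y^T(I-A)Y$. It is unchanged when all weights are multiplied by a constant, so only their ratio matters.

The matrix $A$ has operator norm 1 and satisfies $As=s$. Its entries are nonnegative, so

$$v_i\le1,\qquad v_i\le r_i^2\le\nu_iv_i,\qquad \|r\|^2\le n. \tag{1}$$

Let $S=\sum_is_i$ and $\operatorname{vol}(G)=\sum_id_i$. For real $\theta$ we have $\langle r-\theta\mathbf 1,s\rangle=(1-\theta)S$, and Cauchy–Schwarz gives

$$\|r-\theta\mathbf 1\|^2\ge(1-\theta)^2\frac{S^2}{\operatorname{vol}(G)}\ge(1-\theta)^2\frac{S}{\sqrt{\kappa d}}. \tag{2}$$

Throughout, the labels $Y_i$ are i.i.d. with a fixed bounded distribution $F$, of mean $\mu$ and variance $\mu_2>0$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $F$ unless we say otherwise.

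Set $Z_i=Y_i-\mu$, $L_i=Y_i^2-\mathbb EY_i^2-2\mu r_iZ_i$ and $a_i=\operatorname{sd}(L_i)$. Expanding the score gives

$$T\equiv\tilde\Omega(Y)-\mathbb E\tilde\Omega(Y)=\sum_iL_i-Z^TAZ,\qquad \sigma^2\equiv\operatorname{var}(T)=\sum_ia_i^2+2\mu_2^2\sum_iv_i. \tag{3}$$

In particular $0<\sigma^2\le Cn$. We study

$$K(G)=\sup_z|\mathbb P(T/\sigma\le z)-\Phi(z)|,\qquad K^*(n,d,\kappa)=\sup_{G\in\mathcal G(n,d,\kappa)}K(G).$$

If $F$ has exactly two support points $y_0,y_1$ and $\mu\ne0$, define $\theta=(y_0+y_1)/(2\mu)$. Since $Y_i^2=(y_0+y_1)Y_i-y_0y_1$, formula (3) gives

$$\sigma^2\asymp\sum_i\big\{(r_i-\theta)^2+v_i\big\}. \tag{4}$$

Unbalanced $\pm1$ labels have $\theta=0$, and then $\sigma^2\asymp\|r\|^2$ by (1). Labels in $\{0,1\}$ have $\theta=1/(2p)$.

## 3. Motivation: A clique with pendant nodes.

Take a clique on $k^2$ nodes and attach $k$ leaves to each of them. Add a separate star with $k^2$ leaves. This unweighted graph has $n\sim k^3$ nodes and maximal degree $\sim n^{2/3}$.

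Clique nodes have $r_i\le2$ and leaves have $r_i\le1/k$, while the center of the star has $r_i=k$. For unbalanced $\pm1$ labels the variance is therefore of order $k^2$, and a single label supplies a fixed share of it. This prevents a normal limit.

The large component contributes little variance because each of its leaves is attached to a node of much larger degree. Weights allow this device to be repeated over several levels. The following quantities describe the best choice of depth. Put

$$b=d-1,\qquad \lambda_\ell=\big(\kappa\, b^{\,1+(\ell-1)(\ell-2)/2}\big)^{1/\ell}\quad(\ell=2,3,\dots),$$

$$m=\min\{\ell\ge2:\ \kappa b^2\le b^{\ell(\ell+1)/2}\},\qquad M=\frac{d\lambda_m}{m}. \tag{5}$$

Table 2 defines the critical size. Its six types cover every $F$.

**Table 2.** *The critical size $n_*(d,\kappa)$.*

| Type | Label distribution | $n_*$ |
|---|---|---|
| I | $\mu=0$, $Y_i^2$ nonconstant | $1$ |
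| II | $\mu=0$, $Y_i^2$ constant | $\min\{\kappa d,M\}$ |
| III | $\mu\ne0$; at least three support points, or two with $\theta\notin[0,1]$ | $d$ |
| IV | $\mu\neq0$, two points, $\theta=1$ | $d^2$ |
| V | $\mu\neq0$, two points, $0<\theta<1$ | $d\min\{d,(\kappa d)^{1/3}\}$ |
| VI | $\mu\neq0$, two points, $\theta=0$ | $M$ |

We also put $\rho=1$ if $\mu=0$, and $\rho=d$ otherwise. By (1), $a_i^2\le C\rho$ for every node.

## 4. Sharp central limit theorems for the normalized score.

### 4.1. Preliminaries.

We use three classical facts.

- If a sum of two independent variables is normal, then each is normal or constant (Cramér [1936]).
- If $\Gamma$ is a square-integrable function of independent inputs, and $\Gamma^{(j)}$ results from resampling input $j$, then $\operatorname{var}\Gamma\le\frac12\sum_j\mathbb E(\Gamma-\Gamma^{(j)})^2$. This is the Efron–Stein inequality (Steele [1986]).
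- If $F$ has two support points, every polynomial $X$ of degree at most two in the labels satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$. This is hypercontractivity (O'Donnell [2014], Chapter 10).

The first lemma reduces normal approximation to a variance bound. Its proof uses established techniques and is given in Appendix A.1.

**Lemma 4.1.** *Every $G\in\mathcal G(n,d,\kappa)$ satisfies $K(G)\le C\sqrt\rho/\sigma$.*

We also need some arithmetic concerning (5).

**Lemma 4.2.** *We have $\lambda_m=\min_\ell\lambda_\ell$ and $b^{m-2}\le\lambda_m\le b^{m-1}$. Moreover, some $\ell\ge2$ satisfies*

$$\min\{\ell/\lambda_\ell,\ b^{3-\ell}\}\ge c\,m/\lambda_m,$$

*where $c$ is an absolute constant.*

**Proof.** The identity $\lambda_{\ell+1}^{\ell+1}=\lambda_\ell^\ell\, b^{\ell-1}$ places $\lambda_{\ell+1}$ between $\lambda_\ell$ and $b^{\ell-1}$. Also, $\lambda_\ell\le b^{\ell-1}$ holds exactly when $\ell\ge m$. Together with $\lambda_2\ge1$, this proves the first sentence.

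Let $j=\lfloor\log_b(m-1)\rfloor$ and $\ell=m-j$. Then $\ell\ge\max\{2,m/2\}$ and $b^j\le m\le b^{j+1}$. Thus $b^{3-\ell}=b^{j+1}b^{2-m}\ge m/\lambda_m$. Finally,

$$(\lambda_\ell/\lambda_m)^\ell=\prod_{t=\ell}^{m-1}\frac{\lambda_m}{b^{t-1}}\le b^{j^2}\le m^j .$$

Hence $\lambda_\ell/\lambda_m\le m^{2(\log_2m)/m}$, which is bounded. ∎

It follows that $M\ge d\,2^{m-2}/m\ge d/2$, so $n_*\ge\rho/2$ for every type.

### 4.2. Lower bounds on the variance.

Inequality (2) gives $\|r\|^2\ge n/\sqrt{\kappa d}$. For large $\kappa$ this is far too weak, because it ignores how few neighbors a heavy node can have. To use that restriction, we replace the graph by a forest. The argument is a form of randomized rounding (Raghavan and Thompson [1987]).

**Lemma 4.3.** *Let $R=\|r\|^2$. The graph has a rooted spanning forest, with parent map $\pi$ and at most $4R$ roots, such that*

$$x_j\equiv\sum_{i:\,\pi(i)=j}\frac{s_i}{s_j}\qquad\text{satisfies}\qquad\sum_jx_j^2\le8R .$$

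**Proof.** Declare $i$ a root if $r_i\ge1/2$. There are at most $4R$ roots.

Let $P_{ij}=w_{ij}/d_i$, so that $A_{ij}=P_{ij}s_i/s_j$. By Markov's inequality, the neighbors $j$ with $s_i/s_j\le2r_i$ have probability at least $1/2$ under $P_{i\cdot}$. Independently for each non-root $i$, draw $\pi(i)$ from $P_{i\cdot}$ conditioned on this set. Since $2r_i<1$, a parent has strictly larger degree than its child, so we obtain a forest.

We have $\mathbb P(\pi(i)=j)\le2P_{ij}$, and hence $\mathbb Ex_j\le2\sum_iA_{ij}=2r_j$. By independence,

$$\sum_j\operatorname{var}(x_j)\le\sum_{i\text{ non-root}}\mathbb E(s_i/s_{\pi(i)})^2\le4R .$$

Therefore $\mathbb E\sum_jx_j^2\le8R$, and some outcome satisfies this bound. ∎

When the $x_j$ are small, degrees must grow quickly toward the roots. Comparing that growth with the ceiling $\kappa d$ gives the central inequality of the paper.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that every $G\in\mathcal G(n,d,\kappa)$ satisfies*

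$$\|r\|^2\ge c\,\frac{nd}{M}.$$

**Proof.** Put $R=\|r\|^2$ and $\psi=R/n$. By Lemma 4.2, it suffices to prove

$$\psi\ge c\min\{\ell/\lambda_\ell,\ b^{3-\ell}\}\qquad\text{for every }\ell\ge2. \tag{6}$$

Taking $\theta=0$ in (2), and using $d\le3b/2$, we get

$$S^2\le\tfrac32\,\kappa b\,\psi^2n^2. \tag{7}$$

Since $S\ge n$, this proves (6) for $\ell=2$.

Now let $\ell=h+2$ with $h\ge1$. We may assume $\psi\le b^{1-h}/24$, as otherwise (6) holds. Take the forest of Lemma 4.3. A non-root has at most $b$ children and a root has at most $3b/2$. Each node therefore has at most $\frac32b^t$ descendants exactly $t$ generations below it. The number of nodes at depth less than $h$ is at most

$$6R\sum_{t=0}^{h-1}b^t\le12Rb^{h-1}\le n/2 .$$

So the set $U$ of nodes at depth at least $h$ has $|U|\ge n/2$.

Every node $j$ with children satisfies $s_j=x_j^{-1}\sum_{\pi(i)=j}s_i$. Apply this identity $h$ times, discarding branches that end early. Summing over $j$ and using $s_i\ge1$ gives

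$$S\ge\sum_{i\in U}\prod_{t=1}^hx_{\pi^t(i)}^{-1}.$$

By the inequality of arithmetic and geometric means,

$$S^2\ge\frac{n^2}{4}\exp\Big(-\frac1{|U|}\sum_{i\in U}\sum_{t=1}^h\log x_{\pi^t(i)}^2\Big). \tag{8}$$

Put $y_j=hx_j^2/\psi$, so that $\sum_jy_j\le8hn$. With $\log_+=\max\{\log,0\}$,

$$\log x_j^2\le\log(\psi b^t/h)+\log_+(y_j/b^t).$$

For any $y\ge0$, the bounds $\log u\le\sqrt u$ and $b\ge2$ give

$$\sum_{t\ge1}b^t\log_+(y/b^t)\le\sum_{t\ge1:\ b^t\le y}\sqrt{yb^t}\le4y .$$

For each $t$, a node $j$ equals $\pi^t(i)$ for at most $\frac32b^t$ nodes $i$. Consequently,

$$\sum_{i\in U}\sum_{t=1}^h\log_+\big(y_{\pi^t(i)}/b^t\big)\le6\sum_jy_j\le48hn .$$

Substituting in (8), we obtain

$$S^2\ge\frac{n^2}{4}\,e^{-96h}\,(h/\psi)^h\,b^{-h(h+1)/2}.$$

Comparison with (7) yields $(\psi\lambda_{h+2})^{h+2}\ge h^he^{-96h}/6$. Since $h^{h/(h+2)}\ge c(h+2)$, this proves (6). ∎

We can now treat all six types.

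**Lemma 4.5.** *Every $G\in\mathcal G(n,d,\kappa)$ satisfies $\sigma^2\ge c\rho n/n_*$.*

**Proof.** For types I and III we need $\sigma^2\ge cn$. In type I, $a_i$ is a positive constant. If $F$ has at least three support points, the covariance matrix of $(Y_i^2,Y_i)$ is nonsingular, so $a_i\ge c$. In the remaining cases of type III, use (4). For $\theta<0$ we have $|r_i-\theta|\ge|\theta|$, and for $\theta>1$ we have $\|r-\theta\mathbf 1\|\ge(\theta-1)\sqrt n$.

For types IV and V, minimizing each summand over $r_i$ gives

$$\sigma^2\ge c\sum_i\Big\{(r_i-\theta)^2+\frac{r_i^2}{\nu_i}\Big\}\ge c\sum_i\frac{\theta^2}{1+\nu_i}. \tag{9}$$

Hence $\sigma^2\ge cn/d$, which settles type IV. For type V, we also combine (9) with (2) to get

$$\sigma^2\ge c\sum_i\Big(\frac1{d_i}+\sqrt{\frac{d_i}{\kappa d}}\Big)\ge cn(\kappa d)^{-1/3}.$$

Type VI follows from Theorem 4.4.

In type II, $\sigma^2\asymp\sum_iv_i$. By (1) and Theorem 4.4, this sum is at least $\|r\|^2/d\ge cn/M$. Also $v_i\ge\sum_jw_{ij}/(d_i\kappa d)=1/(\kappa d)$. ∎

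### 4.3. Extremal graphs.

Call a graph a *block* if it belongs to $\mathcal G(n',d,\kappa)$ for some $n'$ and has $\sigma^2\le C_0\rho$. Here $C_0$ is a sufficiently large constant depending only on $F$. Variances add over disjoint unions, so the next lemma shows that Lemma 4.5 is sharp for $n\ge n_*$.

**Lemma 4.6.** *For every $n\ge2$, some graph in $\mathcal G(n,d,\kappa)$ is a disjoint union of at most $C\lceil n/n_*\rceil$ blocks.*

**Proof.** For an integer $B\ge3$, every $n\ge2$ is a sum of $\lceil n/B\rceil$ integers in $[2,B]$. So it suffices to construct a block of every size $2\le n\le\max\{3,cn_*\}$.

Because $\sigma^2\le Cn$, an unweighted path serves whenever $n=O(\rho)$. This covers $n\le3$ and types I and III. For type IV and $n\le d^2$, take at most $d$ unweighted cliques, each with between 2 and $d$ nodes. Each clique has $r_i=1$ and $\sum_iv_i\le2$, so $\sigma^2\le Cd$.

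The other constructions start from a *core* of $q=\lceil d/2\rceil$ nodes, joined pairwise by edges of weight $\kappa$. Note that $2\le q\le b$ and that core nodes have degree at least $(q-1)\kappa\ge\kappa d/4$. Edges inside the core contribute at most 1 to each $r_i$ and at most 2 to $\sum_iv_i$. We treat types II and VI here, and type V in Appendix A.2.

*Choice of depth.* Let $n\le n_*/8\le M/8$. If $n\le d$, a clique is a block. We may therefore assume $n>d$, and so $\lambda_m/m\ge1$.

Let $N$ be the largest number not exceeding $\lambda_m/m$ that has the form $gb^h$, with integers $h\ge0$ and $1\le g\le d/2$. Consecutive numbers of this form have ratio at most 2, so $N\ge\lambda_m/(2m)$. Since $b^h\le N<b^{m-1}$, we have $h+2\le m$. Lemma 4.2 then gives $N\le\lambda_{h+2}/(h+2)$.

Define $u_0=1$ and $u_{t+1}=hNb^{1-t}u_t$ for $0\le t<h$. With the convention $0^0=1$,

$$g^2u_h=h^hN^{h+2}b^{-h(h+1)/2}\le\frac{h^h}{(h+2)^{h+2}}\,\kappa b\le\frac{\kappa b}4. \tag{10}$$

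*The case $h=0$.* Attach at most $g$ leaves to each core node by edges of weight 1. We can reach exactly $n$ nodes, because $qg\ge M/4$. By (10), each new edge has $A_{ij}\le2/\sqrt{\kappa d}\le1/g$. Hence

$$\|r\|^2\le5q,\qquad \sum_iv_i\le2+\frac{8n}{\kappa d}.$$

The first bound gives a block of type VI. The second gives a block of type II, where $n\le\kappa d$.

*The case $h\ge1$.* Take $qg$ rooted trees with leaves at level 0 and roots at level $h$. Each root has $q$ children, and every other internal node has $b$ children. Give weight $u_t$ to the edges between levels $t$ and $t+1$.

Let $k=\lfloor d/(2g)\rfloor$, so that $d/4\le gk\le d/2$. Join each root to $k$ distinct core nodes by edges of weight $u_h/k$. Assign these edges cyclically, so that each core node receives $gk$ of them.

Every node has at most $d$ neighbors. Using $u_h=hgb^2u_{h-1}$ and (10), we find that the weights are admissible:

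$$1=u_0\le\dots\le u_{h-1}\le u_h/k\le\kappa .$$

The graph has at least $qN/2\ge M/8$ nodes. Delete nodes in increasing order of level until exactly $n$ remain. Every remaining tree node keeps its edges toward the core, so a node at level $t$ has degree at least $u_t$. There are at most $qNb^{-t}$ such nodes. The sum of $A_{ij}^2$ over tree edges is therefore at most

$$\sum_{t=0}^{h-1}qNb^{-t}\frac{u_t}{u_{t+1}}=\frac qb\le1 .$$

By (10), the corresponding sum over edges between the roots and the core is at most

$$qgk\,\frac{(u_h/k)^2}{u_h\,\kappa d/4}\le\frac q{gk}\le3 .$$

Thus $\sum_iv_i\le10$, and $\|r\|^2\le10d$ by (1). The graph is a block for both types. ∎

### 4.4. Degree and weight conditions.

Adding stars to these graphs turns the variance bounds into necessary and sufficient conditions.

**Theorem 4.7.** *Let the labels be i.i.d. with a fixed bounded, nondegenerate distribution $F$. Let $3\le d<n$ and $\kappa\ge1$, and take $n_*$ from Table 2.*

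*(a) $K^*(n,d,\kappa)\le C\sqrt{n_*/n}$.*

*(b) Along any sequence of such triples $(n,d,\kappa)$, we have $K^*\to0$ if and only if $n/n_*\to\infty$.*

*(c) If $F$ has two support points, with unequal probabilities, then*

$$K^*(n,d,\kappa)\asymp\min\big\{1,\sqrt{n_*/n}\big\}.$$

**Proof.** Lemmas 4.1 and 4.5 give (a), and hence sufficiency in (b). We prove necessity here and part (c) in Appendix A.3.

Let $X_\tau$ be the centered score of an unweighted star with center $0$ and $\tau$ leaves. Before centering, this score is

$$Y_0^2+\sum_{i=1}^\tau Y_i^2-\frac{2Y_0}{\sqrt\tau}\sum_{i=1}^\tau Y_i .$$

Thus $X_\tau/\sqrt\tau$ differs from $\tau^{-1/2}\sum_{i=1}^\tau(Y_i^2-\mathbb EY_i^2)-2\mu Z_0$ by $O(\tau^{-1/2})$ in $L^2$. As $\tau\to\infty$,

$$X_\tau/\sqrt\tau\ \Rightarrow\ \operatorname{sd}(Y_1^2)\,\zeta-2\mu Z_0, \tag{11}$$

where $\zeta$ is standard normal and independent of $Z_0$. The variances also converge.

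Fix a large constant $\rho_0\ge4$. Put $\tau=\lfloor\rho/2\rfloor$ if $\rho\ge\rho_0$, and $\tau=1$ otherwise. Then $\operatorname{var}(X_\tau)\asymp\rho$ and $\tau+1\le n-2$.

Suppose that $n/n_*$ is bounded along a subsequence. Take this star together with the graph of Lemma 4.6 on the remaining nodes. The number of blocks is bounded, so $\sigma^2/\rho$ stays bounded away from zero and infinity. Along a further subsequence, $\sigma^2/\tau$ converges to a positive limit, and the independent variables $X_\tau/\sigma$ and $(T-X_\tau)/\sigma$ converge in distribution. We may also assume that $\tau$ is constant or tends to infinity.

If $\tau$ is constant, the limit of $X_\tau/\sigma$ is bounded and nonconstant. If $\tau\to\infty$, then $\mu\ne0$ and (11) applies. In both cases the limit of $T/\sigma$ has a bounded, nonconstant, independent summand. By Cramér's theorem it is not normal, so $K^*\not\to0$. ∎

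When $\kappa=1$ we have $m=2$ and $M\asymp d^{3/2}$, which yields Table 1. The next corollary describes two weighted regimes.

**Corollary 4.8.** *Let the labels be $\pm1$, with $\mathbb P(Y_i=1)=p\in(0,1)$ fixed, and let $n\to\infty$.*

*(a) For fixed $d\ge3$, we have $K^*\to0$ if and only if*

$$\sqrt{2\log(d-1)\log\kappa}-\log n-\log\log n\to-\infty .$$

*(b) Let $p\ne1/2$, $d=\lfloor n^\beta\rfloor$ and $\kappa=n^\omega$, with $0<\beta<1$ and $\omega\ge0$ fixed. Then $K^*\to0$ if and only if*

$$\omega<\max_{\ell\ge2}\Big\{\ell-2\beta-\beta\,\frac{\ell(\ell-1)}2\Big\}=\max\{2-3\beta,\ 3-5\beta,\ 4-8\beta,\ \dots\}.$$

**Proof.** In (a), constants may depend on $d$. Since $M\le d\sqrt{\kappa b}/2$, we have $n_*\asymp M$ for both types II and VI. Put $x=\sqrt{2\log b\log\kappa}$. By (5), $m\log b=x+O(1)$, so Lemma 4.2 gives $M\asymp e^x/(1+x)$. This is $o(n)$ exactly under the stated condition.

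In (b), $m$ is bounded. By Lemma 4.2, $M$ has the order of $\min_\ell n^{\beta(\ell-1)/2+(\omega+2\beta)/\ell}$. This is $o(n)$ exactly when one of the exponents is less than 1. ∎

For example, consider $\pm1$ labels, fixed $d$, and Gaussian weights $\exp(-\|x_i-x_j\|^2/2\varepsilon^2)$ on edges of length at most 1. Part (a) gives normality whenever the bandwidth satisfies $\varepsilon\ge\sqrt{\log(d-1)}/\log n$.

Finally, we return to the sparsity assumption of Xu [2010].

**Corollary 4.9.** *Consider unweighted graphs.*

*(a) If $\operatorname{vol}(G)=O(n)$ and $\max_id_i=o(n)$, then $K(G)\to0$.*

*(b) For types IV–VI and any sequence $d=d(n)\to\infty$, there are graphs in which one node has degree $o(n)$, all other degrees are at most $d$, and $K(G)\not\to0$.*

**Proof.** For (a), take $d=\max\{3,\max_id_i\}$. Types I–III have $n_*\le d$, so Theorem 4.7 applies. For types IV–VI, inequalities (2) and (9) give $\sigma^2\ge cn^2/\operatorname{vol}(G)$, and Lemma 4.1 applies.

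For (b), we may decrease $d$ so that $d=o(n)$. Since $n_*(d,1)/d\to\infty$, the number $\tau=\lceil d+nd/n_*\rceil$ is $o(n)$. Take a star with $\tau$ leaves and apply Lemma 4.6 to the remaining nodes. The total variance has order $\tau$, so (11) and Cramér's theorem exclude a normal limit as before. ∎

Degrees that are i.i.d. with finite mean satisfy both conditions in (a) almost surely. Xu's power-law condition for $\tilde\Omega$ therefore improves from an exponent above 5 to an exponent above 2.

## 5. Conclusion.

For a fixed bounded, nondegenerate label distribution, the critical size $n_*$ decides whether bounds on the number of neighbors and on the weight ratio justify a normal approximation to the smoothness score. Sparsity can be dropped, at a price that depends on the labels. For binary data, even exchanging the names of the classes 0 and 1 can move the critical degree from $n$ to $n^{3/4}$.

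These are worst-case statements over a class that includes disconnected graphs. They concern i.i.d. labels, as do Xu's theorems, and we have not treated random permutations of a fixed labeling. The threshold is sharp for all six types, while the exact order of the error has been established only for binary labels with unequal probabilities.

## APPENDIX

### A.1. Proof of Lemma 4.1.

We combine coordinate resampling (Chatterjee [2008]) with the monotonicity argument of Shao and Zhang [2019]. The linear and quadratic parts are weighted separately, as in Döbler [2020].

The variables $L_i$ are functions of $Y_i$ from a fixed space of dimension at most two, on which the $L^2(F)$ and $L^\infty(F)$ norms are equivalent. Hence $|L_i|\le Ca_i$ almost surely.

Let $Y'$ be an independent copy of $Y$, define $L_i'$ from $Y_i'$, and put $\xi=AZ$. Set

$$\delta_i=L_i-L_i'-2(Y_i-Y_i')\xi_i,\qquad \eta_i=L_i-L_i'-(Y_i-Y_i')\xi_i .$$

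Swapping $Y_i$ and $Y_i'$ exchanges $T$ with $T-\delta_i$ and reverses the signs of $\delta_i$ and $\eta_i$. Also $\sum_i\mathbb E(\eta_i\mid Y)=T$. With $X=T/\sigma$, it follows that for continuous $f$,

$$\mathbb E[Xf(X)]=\frac1{2\sigma}\sum_i\mathbb E\big[\eta_i\{f(X)-f(X-\delta_i/\sigma)\}\big].$$

Let $\Gamma_1=\sum_i\delta_i\eta_i$ and $\Gamma_2=\sum_i\delta_i|\eta_i|$. Taking $f(x)=x$ gives $\mathbb E\Gamma_1=2\sigma^2$, and the swaps give $\mathbb E\Gamma_2=0$.

Now let $f$ be the bounded solution of $f'(x)-xf(x)=\mathbf 1\{x\le z\}-\Phi(z)$. Then $|f'|\le1$, and $xf(x)$ is increasing and bounded by 1 in absolute value (Chen et al. [2011], Lemma 2.3). We have

$$\mathbb P(X\le z)-\Phi(z)=\mathbb E\Big[f'(X)\Big(1-\frac{\Gamma_1}{2\sigma^2}\Big)\Big]+\frac1{2\sigma}\sum_i\mathbb E\Big[\eta_i\int_0^{\delta_i/\sigma}\{f'(X)-f'(X-u)\}\,du\Big].$$

The function $f'$ is a difference of two nondecreasing functions $\phi$ with $|\phi|\le1$. For either of them and any real $\varepsilon$,

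$$0\le\int_0^\varepsilon\{\phi(X)-\phi(X-u)\}\,du\le\varepsilon\{\phi(X)-\phi(X-\varepsilon)\}.$$

By the swaps, each therefore contributes at most $\sigma^{-2}\mathbb E[\phi(X)\Gamma_2]$ in absolute value to the second term. Thus

$$K(G)\le\sigma^{-2}\big\{\tfrac12\operatorname{sd}(\Gamma_1)+2\operatorname{sd}(\Gamma_2)\big\}. \tag{12}$$

Resampling the pair $(Y_j,Y_j')$ leaves $\xi_j$ unchanged and changes each $\xi_i$ by at most $CA_{ij}$. It therefore changes either $\Gamma_k$ by at most

$$C(a_j^2+\xi_j^2)+C\sum_iA_{ij}(a_i+|\xi_i|+A_{ij}).$$

We have $\mathbb E\xi_j^2=\mu_2v_j$ and $\mathbb E\xi_j^4\le Cv_j^2$. Since $A$ has operator norm 1, the Efron–Stein inequality gives

$$\operatorname{var}(\Gamma_k)\le C\sum_j(a_j^4+v_j^2+a_j^2+v_j)\le C\rho\sigma^2 .$$

Substituting in (12) proves the lemma. ∎

### A.2. Proof of Lemma 4.6 for type V.

Let $k=\lfloor\varepsilon\min\{d,(\kappa d)^{1/3}\}\rfloor$, where $\varepsilon\in(0,1)$ is a small constant depending on $\theta$. If $k=0$, then $n_*=O(d)$ and paths suffice. Otherwise $qk\ge\varepsilon n_*/4$. Paths also cover $n\le q+k$, so it remains to treat $q+k<n\le qk$.

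Split the $n-q$ nodes outside the core into unweighted cliques with between $k+1$ and $2k+1$ nodes. A node with $k'$ clique neighbors is joined to the core by edges of total weight $t=\lceil k'/\theta\rceil-k'$. For this we use $\lceil t/\lfloor\kappa\rfloor\rceil\le C(1+k/\kappa)$ edges, with integer weights in $[1,\min\{\kappa,t\}]$. List all these edges node by node and assign their other endpoints to the core cyclically.

A non-core node has at most $Ck\le C\varepsilon d$ edges. A core node receives at most $Ck(1+k/\kappa)\le C\varepsilon d$ edges. For small $\varepsilon$, no edge is repeated and each node has at most $d$ neighbors. The total weight received by a core node is at most

$$Ck(1+k/\kappa)\min\{\kappa,Ck\}\le Ck^2 .$$

A non-core node has degree $\lceil k'/\theta\rceil\asymp k$. Since $k^3\le\kappa d$, it satisfies

$$r_i=\frac{k'}{\lceil k'/\theta\rceil}+O\Big(\sqrt{\frac k{\kappa d}}\Big)=\theta+O(1/k),\qquad v_i=O(1/k).$$

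A core node has $r_i\le1+Ck^2/\sqrt{k\kappa d}\le C$ and $v_i\le1$. By (4), $\sigma^2\le C(q+n/k)\le Cd$. ∎

### A.3. Proof of Theorem 4.7(c).

Only the lower bound remains. Part (b) applies to arbitrary sequences of triples, so for each fixed $B$ the error $K^*$ is bounded away from zero on $n\le Bn_*$. We may therefore assume that $J=\lceil n/n_*\rceil$ exceeds a large constant.

Take $\tau$ as in the proof of Theorem 4.7. We claim that $|\mathbb EX_\tau^3|\ge c\rho^{3/2}$. If $\tau=1$, the score is a positive multiple of a Bernoulli variable with success probability $2p(1-p)<1/2$, where $p$ is the mass of one support point. Its third central moment is nonzero. Otherwise $\mu\ne0$, and hypercontractivity shows that third moments converge in (11). The limit is $-8\mu^3\mathbb EZ_0^3\ne0$, so the claim holds once $\rho_0$ is large.

Hypercontractivity also shows that the centered score of each star and each block has fourth moment $O(\rho^2)$, and hence third moment $O(\rho^{3/2})$.

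For a large integer constant $C_1$, take

$$H=\min\big\{C_1J,\ \lfloor(n-2)/(\tau+1)\rfloor\big\}$$

disjoint stars. Since $n_*\ge\rho/2$, we have $H\asymp J$. If $H=C_1J$, cover the remaining nodes by at most $CJ$ blocks, where $C$ does not depend on $C_1$. Otherwise between 2 and $\tau+2$ nodes remain, and a path on them is a single block. Third central moments add over components, so the stars dominate the third moment in both cases, provided $C_1$ and $J$ are large.

Thus $T$ is a sum of $O(J)$ independent centered variables with fourth moments $O(\rho^2)$. Moreover $\sigma^2\asymp J\rho$, and $\gamma=\mathbb E(T/\sigma)^3$ satisfies $|\gamma|\asymp J^{-1/2}$. Expanding the logarithm of each characteristic function gives, for $|t|$ below a small constant,

$$\log\mathbb Ee^{itT/\sigma}=-\frac{t^2}2-\frac{i\gamma t^3}6+O(t^4/J).$$

Hence there is a constant $t_0>0$ such that, for $0<t\le t_0$, the quantity $\mathbb E\sin(tT/\sigma)$ has the sign of $-\gamma$ and absolute value at least $ct^3J^{-1/2}$.

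Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,t_0)$, and let $f(x)=\int\chi(t)\sin(tx)\,dt$. This is an odd Schwartz function, so its standard normal expectation is zero. Integration by parts gives

$$cJ^{-1/2}\le|\mathbb Ef(T/\sigma)|\le K(G)\int|f'(x)|\,dx .$$

Therefore $K(G)\ge c\sqrt{n_*/n}$. ∎

## REFERENCES

K. Ait Braham, L.-P. Rivest and T. Duchesne. Asymptotic null distributions of Moran's $I$ and assortativity in large networks. arXiv:2610.08711, 2026.

B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee. Fluctuations of quadratic chaos. arXiv:2203.02850, 2022.

B. Bollobás and P. Erdős. Graphs of extremal weights. *Ars Combin.*, 50:225–233, 1998.

S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 36, 2008.

L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41, 1936.

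P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, 75, 1987.

C. Döbler. Normal approximation via non-linear exchangeable pairs. arXiv:2008.02272, 2020.

F. Götze and A. Tikhomirov. Asymptotic distribution of quadratic forms and applications. *J. Theoret. Probab.*, 15, 2002.

S. O and Y. Shi. Sharp bounds for the Randić index of graphs with given minimum and maximum degree. *Discrete Appl. Math.*, 247, 2018. arXiv:1705.05963.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

N. Privault and G. Serafin. Berry–Esseen bounds for functionals of independent random variables. arXiv:2010.04387, 2020.

P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.*, 47, 2019.

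J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14, 1986.

Y. Xu. An investigation of smoothness measures for semi-supervised learning on graphs. Technical Report 2010-05, Department of Statistics, Stanford University, 2010.

D. Zhou, O. Bousquet, T. N. Lal, J. Weston and B. Schölkopf. Learning with local and global consistency. *Advances in Neural Information Processing Systems*, 16, 2004.
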